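# Whom to follow to miss little: Constant-factor bicriteria followee selection for independent cascades on undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user of an online social network can follow only $B$ accounts and wants to miss as few information cascades as possible. The greedy guarantee allows a constant fraction of cascades to be missed even when the best $B$ followees miss none. We bound the missed fraction directly, for the independent cascade model on any undirected network, with any edge probabilities and any distribution of authors. Let $\eta$ be the optimal miss rate of $B$ followees plus a chosen accuracy $\varepsilon$, and let $0<\delta\le1$. In randomized polynomial time we find $(2+\delta)B$ followees with miss rate $O(\eta/\delta^2)$, or $(1+\delta)B$ followees with miss rate $O(\delta^{-1}\eta\log(2/\eta))$, or $B$ followees with miss rate $O(\sqrt{\eta\log(2/\eta)})$. A third party that can sample authors needs to query only $O((B/\varepsilon)\log(B/\varepsilon))$ users, whatever the size of the network, provided that each sampled author has polynomially many logged cascades. The bounds also apply to the population left unreached in undirected influence maximization. On directed networks, the first and third guarantees are NP-hard to achieve. Detection delay is not considered.

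**Keywords:** Followee selection; Outbreak detection; Independent cascade; Percolation; Bicriteria approximation

## 1. Introduction

On an online social network (OSN), a story reaches a reader when one of the reader's followees posts or reposts it. Attention is limited, so the choice of followees determines what the reader learns. Zhao, Lui, Towsley and Guan [1] asked how a *third party*, who sees the OSN only through a rate-limited interface, can make this choice nearly optimally. Their answer is a randomized greedy algorithm that examines a random sample of users in each round.

Two difficulties remain. The first is solution quality. The greedy bound of $1-1/e$ concerns what is detected. If the best $B$ followees miss 0.1% of all cascades, this bound still permits missing about 37%. To bring the miss rate down to $O(\eta)$, the standard analysis needs about $B\ln(1/\eta)$ followees.

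The second is query cost. With the sample sizes prescribed in [1], the algorithm draws $\Theta(n)$ users in total from a network of $n$ users. For general submodular rewards, nearly linear cost is unavoidable [2].

In this paper we address both difficulties for the independent cascade (IC) model on undirected networks, one of the diffusion models of [1]. Let $\mathrm{OPT}$ be the smallest fraction of cascades missed by $B$ followees, and let $\eta=\mathrm{OPT}+\varepsilon$. Our main result, Theorem 3, gives the following guarantees for $0<\delta\le1$.

| Number of followees | Fraction of cascades missed |
|---|---|
| $(2+\delta)B$ | $O(\eta/\delta^2)$ |
| $(1+\delta)B$ | $O(\delta^{-1}\eta\log(2/\eta))$ |
| $B$ | $O(\sqrt{\eta\log(2/\eta)})$ |

The constants are absolute, and no assumption is made on degrees or expansion. The first row replaces the logarithmic budget overhead of greedy by a constant. The last row shows that, with no extra budget, the approximation ratio for coverage tends to 1 as the optimal coverage tends to 1.

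The algorithms query $O((B/\varepsilon)\log(B/\varepsilon))$ users. They need neither the graph nor the edge probabilities. They do need to sample authors, and they need $\mathrm{poly}(B/\varepsilon)$ logged cascades from each sampled author.

The basic idea is that a user cannot be a good substitute for many well-separated followees at once. A percolation inequality makes this precise: adding one user takes a total share of at most 1 from the existing followees. We show that if followees are added in a suitable order, making one of them redundant consumes a share of almost 2. Hence about half of them stay well separated, and their number is controlled by the optimum.

Section 2 reviews related work and Section 3 defines the problem. Section 4 introduces the framework and the percolation tools. Sections 5 and 6 give two selection algorithms, Section 7 combines them with sampling, and Section 8 concludes.

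## 2. Related work

Outbreak detection was formulated as submodular maximization by Leskovec et al. [3], following the work of Kempe et al. [4] on influence maximization. Sampling speeds up greedy [1,5], and ratio $1-1/e-\varepsilon$ for the IC model is now attainable in nearly linear time [6]. Eckles et al. [7] obtain a similar ratio, with an additive loss, from partial network data. For reaching a coverage target, greedy uses a logarithmic multiple of the optimal budget [8]. Heavey et al. [9] give a bicriteria algorithm for detection delay, with polylogarithmic losses in both delay and budget.

The closest result on undirected networks is by Khanna and Lucier [10], who proved that greedy achieves $1-1/e+c$ for some constant $c>0$. The problem remains APX-hard [11]. To our knowledge, no published algorithm for this model approximates the miss rate with constant budget overhead, or has a miss rate that tends to zero with the optimum under the original budget.

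Our per-author guarantees are probabilistic analogues of source location in undirected flow networks [12], where each vertex requires a given edge connectivity to the chosen set. Algorithm 1 is a weighted form of Gonzalez's farthest-first rule [13]. Section 7 uses the standard ideas of multiplicative updates [14] and sample compression [15].

The probabilistic inputs are the conditional correlation inequality of van den Berg, Häggström and Kahn [16] and a consequence of it due to Kozma and Nitzan [17]. Our contribution is to turn these inequalities into lower bounds on the optimal miss rate, and to give algorithms that meet those bounds.

## 3. Problem definition

### 3.1. Terminology and notations

The OSN is a finite undirected graph $G=(V,E)$ with $n=|V|$. A cascade starts at an *author* drawn from a distribution $\pi$ on $V$. When a user joins, it has one chance to activate each neighbour, and it succeeds along edge $e$ with probability $p_e$.

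Equivalently, each edge is independently *open* with probability $p_e$, and the cascade is the open cluster of its author [4]. We assume $p_e<1$, since edges with $p_e=1$ can be contracted.

We write $x\leftrightarrow S$ if an open path joins $x$ to a member of $S$, and abbreviate $S\cup\{x\}$ and $S\setminus\{x\}$ by $S+x$ and $S-x$. Define

$$\mu(x,S)=\Pr(x\nleftrightarrow S),\qquad M(S)=\sum_{x}\pi_x\,\mu(x,S).$$

Thus $\mu(x,S)$ is the probability that the followees $S$ miss a cascade written by $x$, and $M(S)$ is their *miss rate*. We have $\mu(x,\emptyset)=1$, and $\mu(x,S)=0$ exactly when $x\in S$.

Connection is symmetric, so $M(S)$ is also the expected $\pi$-weight of the users left unreached when $S$ is seeded. Symmetry also gives

$$\mu(x,A)-\mu(x,A+y)=\Pr(x\leftrightarrow y,\ x\nleftrightarrow A)=\mu(y,A)-\mu(y,A+x).\tag{1}$$

### 3.2. Followee selection by a third party

**Definition 1** (*Minimum-miss followee selection*). Given an integer budget $B\ge1$, find $S\subseteq V$ with $|S|\le B$ that minimizes $M(S)$. We denote an optimal set by $O$ and put $\mathrm{OPT}=M(O)$.

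This is the coverage part of the problem in [1]. The reward used there also weights cascades by size and discounts them by delay, which we do not do.

The third party can draw an author from $\pi$. It can also *query* a user, which returns the logged cascades that the user joined and identifies those that the user wrote. We assume that each drawn author has $H$ independent logged cascades, where $H$ is a polynomial in $B/\varepsilon$ specified in Section 7. If the network and its edge probabilities are known, these logs can be simulated.

### 3.3. Limits of the greedy approach

Greedy can miss a constant fraction of cascades on an undirected network with $\mathrm{OPT}=0$. Take $B/3$ disjoint stars with three leaves each, let $p_e=3/4$, and let $\pi$ be uniform on the leaves.

In units of one leaf, a centre has gain $9/4$ and a leaf has gain $17/8$. Greedy therefore takes all the centres and then only $2B/3$ leaves. Its miss rate is $1/12$, whereas the $B$ leaves miss nothing.

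On directed networks the difficulty is inherent. Represent a set system by making each element an author, with an edge of probability 1 to every set containing it. The first row of our table, with $\varepsilon$ inverse polynomial, would then approximate set cover within a constant factor. The last row would beat $1-1/e$ on instances that have a perfect cover. Both tasks are NP-hard [18,19].

## 4. A sampling framework and its probabilistic basis

### 4.1. The framework

We keep the two-step outline of [1] and insert one step between the two.

**Step 1:** Sample a pool $X$ of authors and query them.

**Step 2:** Assign to each $x\in X$ a *target* $r_x>0$ for its miss probability.

**Step 3:** Choose followees in $X$ that approximately meet all targets, or find evidence that the targets are too ambitious and return to Step 2.

Step 1 supplies estimates $\hat\mu(x,S)\in[0,1]$ for $x\in X$ and $S\subseteq X$. They satisfy $|\hat\mu-\mu|\le\tau$ for a small $\tau$, and $\hat\mu(x,S)=0$ for $x\in S$. The optimal set $O$ need not intersect $X$.

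### 4.2. Sharing among separated followees

Let $C_s$ denote the open cluster of $s$, viewed as a set of edges.

**Lemma 1** (*Conditional association* [16, Theorem 1.3]). *Let $s\notin A$. If $f$ and $g$ are both increasing, or both decreasing, functions of $C_s$, then*

$$\mathbb E[fg\mid s\nleftrightarrow A]\ge\mathbb E[f\mid s\nleftrightarrow A]\;\mathbb E[g\mid s\nleftrightarrow A].$$

For $s\in P$, call $\mu(s,P-s)$ the *isolation* of $s$ in $P$. Define the *share* that a user $y$ takes from $s$ by

$$\varphi_P(y,s)=\Pr(y\leftrightarrow s\mid s\nleftrightarrow P-s).$$

Adding $y\notin P$ to $P$ multiplies the isolation of $s$ by $1-\varphi_P(y,s)$. The next lemma is a special case of [17, Lemma 2]. We include its proof for completeness.

**Lemma 2** (*Total share*). *For every $P\subseteq V$ and $y\in V$, we have $\sum_{s\in P}\varphi_P(y,s)\le1$.*

**Proof.** Let $D$ be the event that no two members of $P$ are connected, and fix $s\in P$. Let $f(C)$ be the probability that no two members of $P-s$ are connected after the vertices of $C$ are deleted. This function is increasing, and $\Pr(D\mid C_s)=f(C_s)$ on the event $s\nleftrightarrow P-s$.

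Apply Lemma 1 to $f$ and the indicator of $y\leftrightarrow s$. It gives $\varphi_P(y,s)\le\Pr(y\leftrightarrow s\mid D)$. On $D$, the events $y\leftrightarrow s$ for $s\in P$ are disjoint, and the claim follows. □

We can now define the evidence used in Step 3.

**Definition 2** (*Witness*). A set $P\subseteq X$ with $|P|>B$ is a *witness against* the targets $r$ if

$$\Big(1-\frac{B}{|P|}\Big)\,\mu(s,P-s)\ge2r_s\qquad\text{for all }s\in P.$$

**Lemma 3** (*A witness refutes the targets*). *If $P$ is a witness against $r$, then every $A\subseteq V$ with $|A|\le B$ satisfies*

$$\sum_{s\in P}\frac{\mu(s,A)}{r_s}\ge2|P|.$$

**Proof.** For each $s\in P$, a union bound gives

$$\frac{\mu(s,A)}{\mu(s,P-s)}\ge\Pr(s\nleftrightarrow A\mid s\nleftrightarrow P-s)\ge1-\sum_{a\in A}\varphi_P(a,s).$$

By Lemma 2, the sum of the right-hand sides over $s\in P$ is at least $|P|-B$. Now use $1/r_s\ge 2/[(1-B/|P|)\,\mu(s,P-s)]$. □

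In particular, no witness exists if some $B$ followees meet all the targets.

## 5. Meeting the targets with $(2+\delta)B$ followees

Our first algorithm repeatedly follows the author whose relaxed target is violated by the largest *additive* amount. Fix $0<\delta\le1$, and put $\theta=\delta/16$ and $\kappa=\theta^{-2}$.

**Algorithm 1.** Farthest-first selection

1. Set $S=\emptyset$.
2. While $\max_{x\in X}[\hat\mu(x,S)-\kappa r_x]>0$, add a maximizer to $S$.
3. If $|S|\le(2+\delta)B$, return $S$.
4. Otherwise return $P=\{s\in S:\hat\mu(s,S-s)\ge r_s/(2\theta)+\tau\}$ as a witness.

**Theorem 1** (*Constant loss for every author*). *Suppose that $r_x\ge\varepsilon>0$ for all $x\in X$ and that $\tau\le\varepsilon/3$. Algorithm 1 returns either a witness against $r$, or a set $S$ with*

$$|S|\le(2+\delta)B,\qquad\mu(x,S)\le257\,\delta^{-2}r_x\quad\text{for all }x\in X.$$

**Proof.** No user is added twice, so the loop ends. At that point $\mu(x,S)\le\kappa r_x+\tau\le257\delta^{-2}r_x$ for every $x$. It remains to prove that $P$ is a witness when $|S|>(2+\delta)B$.

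Let $y_1,y_2,\dots$ be the added users in order. Write $S_i=\{y_1,\dots,y_i\}$ and $r_i=r_{y_i}$. For $i<j$, put $\varphi_{ij}=\varphi_{S_{j-1}}(y_j,y_i)$. The final isolation of $y_i$ is

$$u_i=\mu(y_i,S_{i-1})\prod_{j>i}(1-\varphi_{ij}),\tag{2}$$

and Lemma 2 gives

$$\sum_{i<j}\varphi_{ij}\le1\qquad\text{for every }j.\tag{3}$$

*One later user cannot make $y_i$ redundant.* Fix $j>i$. Conditionally on $y_i\nleftrightarrow S_{i-1}$, the events $y_i\nleftrightarrow y_j$ and $y_i\nleftrightarrow S_{j-1}\setminus S_i$ are positively correlated by Lemma 1. Hence

$$1-\varphi_{ij}\ge\Pr(y_i\nleftrightarrow y_j\mid y_i\nleftrightarrow S_{i-1})=\frac{\mu(y_i,S_{i-1}+y_j)}{\mu(y_i,S_{i-1})}.\tag{4}$$

By Eq. (1), the numerator equals

$$\mu(y_j,S_{i-1}+y_i)+\big[\mu(y_i,S_{i-1})-\mu(y_j,S_{i-1})\big].$$

The first term is at least $\mu(y_j,S_{j-1})\ge\kappa r_j-\tau$, because $y_j$ was later added. The bracket is at least $\kappa r_i-\kappa r_j-2\tau$, because $y_i$ was a maximizer at step $i$. The numerator is therefore at least $\kappa r_i-3\tau\ge(\kappa-1)r_i$.

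Let $j^*$ maximize $\varphi_{ij}$ over $j>i$. Applying (4) to this one factor of (2) gives

$$u_i\ge(\kappa-1)\,r_i\prod_{j>i,\ j\ne j^*}(1-\varphi_{ij}).\tag{5}$$

For the last added user, (5) holds with an empty product, directly from the selection rule.

*Redundancy consumes a share of almost 2.* Call $i$ *weak* if $u_i<\theta(\kappa-1)r_i$. We claim that every weak $i$ satisfies

$$\sum_{j>i}\varphi_{ij}\ge2-2\theta.\tag{6}$$

For such an $i$, the product in (5) is smaller than $\theta$. Let $b$ be the second largest of the numbers $\varphi_{ij}$, $j>i$.

- **Case 1:** $b\ge1-\theta$. The two largest terms already give (6).
- **Case 2:** $b\le1/2$. We have $1-t\ge4^{-t}$ on $[0,1/2]$, and $\theta\le1/16$. Hence the terms with $j\ne j^*$ sum to more than 2.
- **Case 3:** $1/2<b<1-\theta$. The factors other than those of the two largest terms have product less than $\theta/(1-b)$. Since $\prod(1-t_j)\ge1-\sum t_j$, the whole sum exceeds $2b+1-\theta/(1-b)$. This expression is concave in $b$ and equals $2-2\theta$ at both ends of the interval.

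This proves (6).

*Counting.* By (3) and (6), at most $|S|/(2-2\theta)$ indices are weak. Every other index has $u_i\ge(1/\theta-\theta)r_i\ge r_i/(2\theta)+2\tau$, so its user belongs to $P$. As $|S|>(2+16\theta)B$ and $\theta\le1/16$,

$$|P|\ge\frac{1-2\theta}{2-2\theta}\,|S|>\frac{(1-2\theta)(1+8\theta)}{1-\theta}\,B\ge(1+6\theta)B.$$

Thus $1-B/|P|\ge4\theta$. Each $s\in P$ has $\mu(s,P-s)\ge\mu(s,S-s)\ge r_s/(2\theta)$. Multiplying the last two bounds shows that $P$ is a witness. □

Theorem 1 gives more than a bound on an average. If any $B$ followees meet the targets, then $3B$ followees meet all of them simultaneously within a factor of 257. With equal targets, this bounds the miss probability of the worst-served author.

## 6. Meeting the targets with $(1+\delta)B$ followees

The factor 2 above comes from the weak followees, which Algorithm 1 never removes. Removing one can expose another author, whose addition can weaken another followee. We control this process with a potential function, at the price of a logarithmic factor in the targets.

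Let $0<\varepsilon\le1/2$, $\gamma=1/(100\ln(2/\varepsilon))$ and $\rho_x=16r_x/\delta$. Define

$$\psi(\rho,u)=\frac{u}{u+\rho}-\frac14+\gamma\ln(u+\varepsilon),\qquad\Psi(S)=\sum_{s\in S}\psi\big(\rho_s,\mu(s,S-s)\big).$$

The first two terms reward followees that are isolated relative to their targets. The third rewards replacing a followee by a more isolated one. Let $\hat\Psi$ be the same function computed from $\hat\mu$.

**Algorithm 2.** Selection by local search

1. Set $S=\emptyset$.
2. While adding one member of $X$, deleting one member of $S$, or swapping one for one raises $\hat\Psi$ by at least $\varepsilon/40$, make such a move.
3. Return $S$ as a solution if $|S|\le(1+\delta)B$, and as a witness otherwise.

**Theorem 2** (*Small budget overhead*). *Suppose that $r_x\ge\varepsilon$ for all $x\in X$ and that $\tau\le\varepsilon^2/(1000|X|)$. After $O(|X|/\varepsilon)$ moves, Algorithm 2 returns either a witness against $r$, or a set $S$ with*

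$$|S|\le(1+\delta)B,\qquad\mu(x,S)\le6400\,\delta^{-1}\ln(2/\varepsilon)\,r_x\quad\text{for all }x\in X.$$

**Proof.** The function $\psi$ is increasing in $u$, with derivative at most $2/\varepsilon$. So the gain of any move is estimated within $\varepsilon/250$. Every move made raises $\Psi$ by at least $\varepsilon/50$, and $\Psi\le|X|$, which bounds the number of moves.

At termination, no move raises $\Psi$ by more than $\varepsilon/20\le0.025$. We also note that $\gamma<0.0073$. On $u\in[0,1]$, the term $\gamma\ln(u+\varepsilon)$ has absolute value at most $0.01$ and varies by at most $0.01$.

*Every followee is isolated.* Write $u_s=\mu(s,S-s)$. If $u_s<\rho_s/4$, then the term of $s$ in $\Psi$ is below $-0.04$. Deleting $s$ does not decrease any other term, so it would gain more than $0.04$. Hence $u_s\ge\rho_s/4=4r_s/\delta$ for all $s\in S$.

If $|S|>(1+\delta)B$, then $1-B/|S|\ge\delta/2$, and so $S$ is a witness.

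*Every author is served.* The stated bound on $\mu(x,S)$ equals $4\rho_x/\gamma$. Suppose that some $y$ has $q=\mu(y,S)>4\rho_y/\gamma$. We exhibit a move that gains more than $\varepsilon/20$.

If $y$ is added, its own term is at least $1-\gamma/4-1/4-0.01>0.73$. Each $u_s$ is multiplied by $1-\varphi_s$, where $\varphi_s=\varphi_S(y,s)$, and $\sum_s\varphi_s\le1$ by Lemma 2.

Put $z_s=\rho_s/u_s$. If $\varphi_s\le1/2$, the term of $s$ falls by at most

$$\frac{z_s\varphi_s}{(1+z_s)(1+z_s-\varphi_s)}+\gamma\ln\frac1{1-\varphi_s}\le\Big(\frac1{3/2+\sqrt2}+2\gamma\Big)\varphi_s\le0.36\,\varphi_s.\tag{7}$$

Here we used $(1+z)(z+1/2)\ge(3/2+\sqrt2)z$.

If all $\varphi_s\le1/2$, adding $y$ gains at least $0.73-0.36$. Otherwise, exactly one followee $s$ has $\varphi:=\varphi_s>1/2$. By (7), the other followees together lose at most $0.36(1-\varphi)$. Write $u=u_s$, $z=z_s$ and $u'=(1-\varphi)u$.

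- **Case 1:** $u'\ge\rho_s$. When $y$ is added, the term of $s$ falls by at most $0.51$. The move gains at least $0.73-0.51-0.18=0.04$.

- **Case 2:** $u'<\rho_s$. Swap $s$ for $y$. The other followees still lose at most $0.36(1-\varphi)$, since deleting $s$ only increases their isolation. By Eq. (1), the isolation of $y$ after the swap is
$$v=\mu(y,S-s)=q+\varphi u.$$
We have $v\ge\varepsilon$, $v\ge u/2$ and $v-u=q-u'$. Therefore
$$\ln\frac{v+\varepsilon}{u+\varepsilon}\ge\frac{q-u'}{v+\varepsilon}\ge\frac{q}{2v}-2(1-\varphi).$$
The swap consequently gains at least
$$\frac{z}{1+z}+\frac{\gamma q/2-\rho_y}{v}-(0.36+2\gamma)(1-\varphi).$$
The middle term is positive. Let $t=\min\{z,1/2\}$. Then $t\ge\varepsilon$, $1-\varphi\le t$ and $z/(1+z)\ge2t/3$. So the gain is at least $(2/3-0.375)t>\varepsilon/4$.

Every case contradicts termination. □

## 7. Choosing the targets from a sample

### 7.1. Quantifying the sample size

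Draw $N$ authors independently from $\pi$ and query them. Let $X$ be the set of distinct authors drawn, and let $w_x\ge1/N$ be the fraction of draws equal to $x$. Put

$$M_X(S)=\sum_{x\in X}w_x\,\mu(x,S).$$

Let $\hat\mu(x,S)$ be the fraction of the $H$ logged cascades of $x$ that no member of $S$ joined. For $x\in X$ and $S\subseteq X$, this can be read from the query results.

**Lemma 4** (*Sample size*). *Let $0<\varepsilon\le1/2$ and $\tau=\varepsilon^2/(1000N)$. There are $N=O((B/\varepsilon)\log(B/\varepsilon))$ and $H=O(N/\tau^2)$ such that, with probability at least $0.9$:*

1. *$M_X(O)\le2(\mathrm{OPT}+\varepsilon)$;*
2. *$M(S)\le4M_X(S)+\varepsilon$ for every $S\subseteq X$ with $|S|\le3B$;*
3. *$|\hat\mu(x,S)-\mu(x,S)|\le\tau$ for all $x\in X$ and $S\subseteq X$.*

**Proof.** By a Chernoff bound, the first statement fails with probability at most $e^{-N\varepsilon/3}$.

For the second, take $N\ge6B$. Fix at most $3B$ positions in the sample and condition on the set $S$ of authors drawn there. At least $N/2$ draws remain. They give independent variables $\mu(x,S)\in[0,1]$ with mean $M(S)$.

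If $M(S)\ge\varepsilon$, a Chernoff bound shows that their sum is below $NM(S)/4$ with probability at most $e^{-N\varepsilon/16}$. There are at most $(N+1)^{3B}$ choices of positions, so a union bound applies.

The third statement follows from Hoeffding's inequality and a union bound over at most $N2^N$ pairs $(x,S)$. □

### 7.2. Learning the targets from witnesses

The ideal targets $\mu(x,O)$ are unknown. However, each witness identifies a group of authors whose targets are, on average, too small. We use this to redistribute a fixed total allowance.

**Algorithm 3.** Followee selection from a sample

For $\Lambda=\varepsilon,2\varepsilon,4\varepsilon,\dots$, while $\Lambda\le1/2$, let $\lambda$ be the uniform distribution on $X$ and repeat the following $\lfloor3N\ln N\rfloor+1$ times.

1. Set $r_x=\Lambda(1+\lambda_x/w_x)$ for all $x\in X$.
2. Run Algorithm 1 or Algorithm 2, with $\Lambda$ in place of $\varepsilon$. If it returns a solution, output that solution and stop.
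3. Otherwise let $P$ be the witness. For each $s\in P$, multiply $\lambda_s$ by $1+a_s$, where $a_s=\Lambda/(Nw_sr_s)$. Renormalize $\lambda$.

If no level produces a solution, output $\emptyset$.

**Theorem 3** (*Miss rate and query cost*). *Consider the IC model on any undirected network, with the access described in Section 3.2 and with $H$ as in Lemma 4. Let $0<\varepsilon\le1/2$, $0<\delta\le1$ and $\eta=\mathrm{OPT}+\varepsilon$. Using $O((B/\varepsilon)\log(B/\varepsilon))$ draws and queries, and $\mathrm{poly}(B/\varepsilon)$ time after reading their results, one can find with probability at least $0.9$ each of the following:*

- *(a) at most $(2+\delta)B$ followees with miss rate $O(\eta/\delta^2)$;*
- *(b) at most $(1+\delta)B$ followees with miss rate $O(\delta^{-1}\eta\log(2/\eta))$;*
- *(c) at most $B$ followees with miss rate $O(\sqrt{\eta\log(2/\eta)})$.*

**Proof.** Assume the three statements of Lemma 4. We may also assume $\eta\le1/8$, since the bounds are otherwise trivial. At every level, $r_x\ge\Lambda$ and $\sum_xw_xr_x=2\Lambda$. In particular, Theorems 1 and 2 apply.

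We first show that any level $\Lambda\ge M_X(O)$ produces a solution. At such a level there is a probability distribution $\lambda^*$ on $X$ with $\lambda^*_x\ge w_x\mu(x,O)/\Lambda$ for all $x$.

Consider an update with witness $P$. Since $\lambda_s\le w_sr_s/\Lambda$, we have $\lambda_sa_s\le1/N$. The normalizing factor is therefore at most $1+|P|/N$. On the other hand, Lemma 3 gives

$$\sum_{s\in P}\lambda^*_sa_s\ge\frac1N\sum_{s\in P}\frac{\mu(s,O)}{r_s}\ge\frac{2|P|}{N}.$$

As $a_s\le1$, we have $\ln(1+a_s)\ge a_s\ln2$. Hence the relative entropy $\sum_x\lambda^*_x\ln(\lambda^*_x/\lambda_x)$ decreases by at least

$$(2\ln2-1)\frac{|P|}{N}>\frac1{3N}.$$

It starts at no more than $\ln N$ and is never negative. So there are at most $3N\ln N$ updates, and the level produces a solution.

It follows that the algorithm stops at some level

$$\Lambda\le\max\{\varepsilon,\,2M_X(O)\}\le4\eta\le1/2.$$

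Average the bound of Theorem 1 or Theorem 2 with the weights $w_x$. This gives, respectively,

$$M_X(S)\le514\,\delta^{-2}\Lambda\qquad\text{or}\qquad M_X(S)\le12800\,\delta^{-1}\Lambda\ln(2/\Lambda).$$

The function $\Lambda\ln(2/\Lambda)$ is increasing on $(0,1/2]$. The second statement of Lemma 4 now proves (a) and (b).

For (c), run Algorithm 2 at level $\Lambda$ with $\delta_\Lambda=\sqrt{\Lambda\ln(2/\Lambda)}\le1$. The argument above does not require $\delta$ to be the same at all levels. The resulting set satisfies $|S|\le(1+\delta_\Lambda)B$ and $M_X(S)=O(\delta_\Lambda)$.

For any set $S$, the events that a cascade reaches $s$ and no other followee are disjoint as $s$ ranges over $S$. Thus

$$\sum_{s\in S}\big[M_X(S-s)-M_X(S)\big]\le1.$$

While $|S|>B$, delete a followee whose removal gives the smallest estimated miss rate. Each deletion increases $M_X$ by at most $1/B+2\tau\le2/B$, and there are at most $\delta_\Lambda B$ deletions. The final set has $M_X(S)=O(\delta_\Lambda)$, and Lemma 4 proves (c). □

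### 7.3. Two complements

When the network is known, the constant in (a) can be brought arbitrarily close to 1.

**Corollary 1** (*Known network*). *Suppose that $G$, the edge probabilities and $\pi$ are given, and let $0<\alpha\le1$. In time $\mathrm{poly}(n,B,1/\varepsilon,1/\alpha)$ one can find, with probability at least $0.8$, a set of $O(B\log(2/\alpha))$ users with*

$$M(S)\le(1+\alpha)\mathrm{OPT}+\varepsilon.$$

**Proof.** Theorem 3(a) gives $3B$ users with $M(S)\le C(\mathrm{OPT}+\varepsilon/2)$ for an absolute constant $C$. Continue with $\lceil B\ln(C/\alpha)\rceil$ greedy steps over all of $V$, estimating $M$ within $\varepsilon/(4B)$ by simulation.

The function $1-M$ is monotone and submodular [4]. Each step therefore replaces the excess $\Delta=M(S)-\mathrm{OPT}$ by at most $(1-1/B)\Delta+\varepsilon/(2B)$. The final excess is at most $\alpha(\mathrm{OPT}+\varepsilon/2)+\varepsilon/2$. □

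For influence maximization, this says that whenever $B$ seeds can reach all but a fraction $\beta$ of an undirected network, $O(B)$ efficiently computable seeds reach all but $1.01\beta+\varepsilon$. The multiple of $B$ depends on neither $\beta$ nor $\varepsilon$.

Finally, the query cost of Theorem 3(a) is optimal up to its logarithm under a natural restriction on access.

**Proposition 1** (*Query lower bound*). *Suppose that a user can be queried or followed only after being drawn from $\pi$ or appearing in a query result. Fix $C\ge1$, and let $B\ge2$ and $\varepsilon\le1/(16C)$. An algorithm that achieves $M(S)\le C(\mathrm{OPT}+\varepsilon)$ with probability $0.9$ on every undirected network needs $\Omega(B/(C\varepsilon))$ draws, even if queries also return neighbour lists.*

**Proof.** Take $B$ disjoint large cliques with $p_e=1/2$. Give one clique total weight $1-8C\varepsilon$, and divide the remaining weight equally among the other $B-1$ cliques. If the cliques are large enough, then $\mathrm{OPT}\le\varepsilon$.

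A successful output misses at most $2C\varepsilon$, so it must meet at least three quarters of the light cliques. A query reveals only users in the same clique, so each of these cliques must first be hit by a draw. With $q$ draws, the expected number of light cliques hit is at most $8C\varepsilon q$. Hence $8C\varepsilon q\ge0.9\cdot\frac34(B-1)$. □

## 8. Summary and discussion

For independent cascades on undirected networks, a constant multiple of the budget suffices to come within a constant factor of the optimal miss rate, up to an arbitrarily small additive error. With the original budget, the miss rate tends to zero with the optimum. Both guarantees are available to a third party whose number of queries does not depend on the size of the network.

The results have several limitations. They require symmetric transmission and independent edges, and they do not account for cascade size or detection delay. The constants and the required history length $H$ are large, and we have not evaluated the algorithms on data.

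We have not obtained a constant-factor approximation of the miss rate with exactly $B$ followees. Whether one exists is the main question left open. A first step would be to remove the logarithm from Theorem 2.
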